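\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Exact limits of borrowing across ancestries\\ in heterogeneous sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint modeling of several ancestral populations can improve genetic prediction in an underrepresented one. We determine how large the improvement can be, in a sparse Gaussian model where effect sizes, error variances and local linkage disequilibrium all differ across populations. For every configuration of effect sizes, the smallest attainable prediction error in each population is, to first order, the variance explained by one common set of hidden loci, which minimizes an explicit submodular function. A penalized profile likelihood attains this error in all populations at once without knowing the variances, and no method improves on it even if told every effect size. The result covers sample sizes at which consistent estimation is impossible, and shows that one population can reveal loci that act only in another. We also bound the error of a polynomial-time approximation in terms of a second explicit set, and prove a matching low-degree lower bound when the number of causal loci is subpolynomial.
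\end{abstract}

\section{Introduction}
Genetic predictors trained in one ancestral group often transfer poorly to another, and cohorts of non-European ancestry tend to be small. \citet{molstad} addressed this by fitting protein expression in several populations jointly. Their estimator, \texttt{HEAT}, encourages the populations to use the same SNPs while leaving each its own coefficients and error variance. It improved prediction in individuals of African ancestry. This raises a basic question: given the cohorts available, what is the best accuracy that any method can reach in each population?

Rates of convergence do not answer this question. In the simulations of \citet{molstad}, each population has $s=40$ causal SNPs among $p=776$, and between $433$ and $1033$ individuals. These sample sizes are small multiples of $2s\log(p/s)\approx237$. In that regime, a bound of order $s\log(p)/n$ cannot distinguish a useless predictor from a perfect one.

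We work with their model. For $j\in[J]=\{1,\dots,J\}$, we observe, independently,
\begin{equation}\label{eq:model}
y_j=X_j\beta_j+\sigma_j e_j,\qquad X_j\in\mathbb{R}^{n_j\times p},\qquad e_j\sim{\rm N}(0,I_{n_j}),
\end{equation}
where the rows of $X_j$ are independent ${\rm N}(0,\Sigma_j)$ vectors, independent of $e_j$. Let $B=(\beta_1,\dots,\beta_J)$ and $n=\sum_jn_j$. The prediction error of an estimator in population $j$ is
$$r_j=(\hat\beta_j-\beta_j)^\top\Sigma_j(\hat\beta_j-\beta_j)/\sigma_j^2.$$
The SNPs are grouped into $m$ independent loci, of which $s$ are causal. Label the causal loci by $k\in[s]$, and let $h_{kj}\ge0$ be the variance that locus $k$ contributes to the response in population $j$, divided by $\sigma_j^2$. Put $h_j(K)=\sum_{k\in K}h_{kj}$ and $\ell=\log(m/s)$. The testing-set $R^2$ in population $j$ is then $\{h_j([s])-r_j\}/\{1+h_j([s])\}$.

Our main result is that the best attainable value of $r_j$ is $h_j(\cK)$, for all $j$ simultaneously, where $\cK$ minimizes
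\begin{equation}\label{eq:formula}
\sum_{j=1}^J\frac{n_j}{2}\log\{1+h_j(K)\}-\ell\,|K|\qquad\text{over }K\subseteq[s].
\end{equation}
The upper and lower bounds agree up to an arbitrarily small relative change in the sample sizes and a remainder $o(s\ell/n_j)$. They hold for each matrix $(h_{kj})$, and not only in the worst case. We give a second formula for what can be attained in polynomial time.

\section{Methodology}
\subsection{Penalized profile likelihood estimator}
Fix a bound $d$ on the number of causal SNPs in a locus. A \emph{model} is a set $T$ of SNPs with at most $d$ in each locus, and $\|T\|$ is the number of loci it uses. Let $\RSS_j(T)$ be the residual sum of squares from regressing $y_j$ on the SNPs in $T$, and put
$$F(T)=\sum_{j=1}^J\frac{n_j}{2}\log\RSS_j(T).$$
Up to a constant, this is the negative log-likelihood of \eqref{eq:model}, minimized over the variances and over coefficients supported on $T$. Given $\lambda>0$, call a model \emph{admissible} if $\|T\|\le\min_jn_j/\sqrt\lambda$. We select
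\begin{equation}\label{eq:est}
\hat T\in\operatorname*{arg\,min}_{T\text{ admissible}}\{F(T)+\lambda\|T\|\}
\end{equation}
and fit each population by least squares on $\hat T$. As with \texttt{HEAT}, rescaling the response in one population does not change the selected model.

\subsection{Hidden and stable sets of loci}
For $K\subseteq[s]$, define
$$I(K)=\sum_{j=1}^J\frac{n_j}{2}\log\{1+h_j(K)\}.$$
Suppose that the causal loci outside $K$ have been found. For $W\subseteq K$, the difference $I(K)-I(K\setminus W)$ is the information that the responses carry about the genotypes at $W$ while the rest of $K$ acts as noise. Locating one locus requires about $\ell$ units of information. We therefore call $K$ \emph{$\lambda$-hidden} if
\begin{equation}\label{eq:hidden}
I(K)-I(K\setminus W)\le\lambda|W|\qquad\text{for all }W\subseteq K,
\end{equation}
and \emph{$\lambda$-stable} if this inequality holds whenever $|W|=1$.

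\begin{lemma}\label{lem:sets}
There is a largest $\lambda$-hidden set $\cK_\lambda$ and a largest $\lambda$-stable set $\cC_\lambda\supseteq\cK_\lambda$. The set $\cK_\lambda$ is the largest minimizer of $I(K)-\lambda|K|$. Both sets grow with $\lambda$, and both can only shrink when a sample size increases or a population is added.
\end{lemma}

All proofs are in the Supplementary Material, which follows the Discussion.

\subsection{Relation to existing approaches}
\citet{molstad}, building on \citet{stadler}, bound the total error of a two-step version of \texttt{HEAT} under a restricted eigenvalue condition. Other theory for shared sparsity gives minimax rates \citep{lounici}, support recovery thresholds for the group lasso \citep{obozinski}, and guarantees under unequal noise levels \citep{ren}. Transfer learning and fusion methods also use similarity of the coefficients \citep{licai,limkolar,lili}. We know of no result in this literature that identifies the best attainable error of each population.

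For one population, \citet{verzelen} showed that the minimax error grows exponentially in $s\log(p/s)/n$, with unspecified constants. \citet{sucandes} found the exact constant when this ratio tends to zero. The results closest to ours concern independent predictors and a known prior. \citet{reeves}, following \citet{gamarnik}, proved an all-or-nothing transition for equal coefficients, with $s$ below $\sqrt p$ and a large signal-to-noise ratio. \citet{luneau} obtained a piecewise constant Bayes risk for discrete priors with slowly vanishing sparsity. Information conditions indexed by subsets appear in work on support recovery \citep{jinrao,scarlett}, and full recovery corresponds roughly to $\cK_\ell=\emptyset$. Our results treat several populations, arbitrary unknown effects and variances, correlated SNPs and every sublinear sparsity.

Several tools come from elsewhere. Criterion \eqref{eq:est} is a version of the extended BIC \citep{chenchen}, and Lemma \ref{lem:sets} is standard submodular optimization \citep{fujishige}. Our prior and stagewise algorithm are modeled on sparse superposition codes \citep{joseph} and on \citet{donoho}. The lower bound uses a change of measure familiar from planted subgraph problems \citep{mossel}. The computational bound extends a one-population result of \citet{bandeira}, using their idea of conditioning together with the notion of coordinate degree \citep{hopkins,kunisky}.

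\section{The limit of borrowing}\label{sec:limit}
We consider a sequence of problems satisfying the following conditions.
\begin{itemize}
\item \textbf{C1.} (Loci) The SNPs are partitioned into $m$ known loci of size at most $D$, and every $\Sigma_j$ is block diagonal for this partition. Each locus contains an \emph{anchor} SNP with positive variance in all populations.
\item \textbf{C2.} (Sparsity) The nonzero rows of $B$ lie in $s$ loci, with at most $d$ in each.
\item \textbf{A1.} (High dimension) $J$ and $d$ are fixed, $\ell\to\infty$, and $\log D=o(\ell)$.
\item \textbf{A2.} (Sample sizes) For some constant $c_0>0$, $n_j\ge c_0s\ell$ for all $j$.
\end{itemize}
There is no eigenvalue condition. Within a locus, SNPs may be perfectly correlated, may be absent from some populations, and may be causal in only some of them. The sparsity $s$ may be bounded or may grow at any rate $o(m)$. Under \textbf{A1}, $\ell\sim\log(p/s)$. The constant $c_0$ may be so small that a population can predict nothing from its own data.

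\begin{theorem}\label{thm:upper}
Assume \textbf{C1}, \textbf{C2}, \textbf{A1} and \textbf{A2}. Fix $\eps\in(0,1)$ and $\eta>0$, and let $\lambda/\ell\to1+\eps$. With probability tending to one, uniformly in $B$, the $\sigma_j$ and the $\Sigma_j$, the estimator \eqref{eq:est} satisfies
$$r_j\le h_j(\cK_{(1+2\eps)\ell})+\eta\,\frac{s\ell}{n_j}\qquad\text{for all }j\in[J].$$
\end{theorem}

When $n$ is of order $s\ell$, one can take $\lambda=(1+\eps)\log(m/n)$, so $s$ need not be known.

For the converse, fix any $\theta\in\mathbb{R}^{s\times J}$ and let $h_{kj}=\theta_{kj}^2$. Form $s$ disjoint groups of $N=\lfloor m/s\rfloor$ loci. A \emph{random placement} of $\theta$ draws a locus $\omega_k$ uniformly from group $k$, independently over $k$, and gives its standardized anchor the coefficient $\sigma_j\theta_{kj}$ in population $j$. All other coefficients are zero.

\begin{theorem}\label{thm:lower}
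Assume \textbf{C1}, \textbf{A1} and \textbf{A2}, fix $\eps\in(0,1)$ and $\eta>0$, and let $B$ be a random placement of $\theta$. Consider any estimator, which may use $\theta$, the groups, the $\sigma_j$ and the $\Sigma_j$. With probability tending to one, uniformly in $\theta$ and in the estimator,
$$r_j\ge h_j(\cK_{(1-\eps)\ell})-\eta\,\frac{s\ell}{n_j}\qquad\text{for all }j\in[J].$$
\end{theorem}

Multiplying all sample sizes by $c$ replaces $\cK_\lambda$ by $\cK_{\lambda/c}$. Hence, with $(1+2\eps)/(1-\eps)$ times as many individuals, the bound of Theorem \ref{thm:upper} meets that of Theorem \ref{thm:lower}. In this first-order sense, the theorems settle three questions about integrative regression.

First, unknown error variances cost nothing. \citet{molstad} examined this by simulation, comparing \texttt{HEAT} with a version given the true variances. Second, similarity of effect sizes across ancestries adds nothing beyond the sharing of loci, since the estimator in Theorem \ref{thm:lower} is told every effect size. This supports their decision not to fuse coefficients. Third, the populations do not compete. One estimator is optimal for all of them, and by Lemma \ref{lem:sets} it is as accurate as any method that uses only some of the cohorts.

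\begin{remark}
The exact minimax error follows. Taking $W=K$ in \eqref{eq:hidden} gives
\begin{equation}\label{eq:budget}
\sum_{j=1}^Jn_j\log\{1+h_j(\cK_\lambda)\}\le2\lambda s.
\end{equation}
If all rows of $(h_{kj})$ are equal and $I([s])=\lambda s$, concavity gives $\cK_\lambda=[s]$, so equality holds. Placing all the signal in population $j$ and letting $\eps\to0$, its minimax error in probability is $\{1+o(1)\}\{\exp(2s\ell/n_j)-1\}$. For $J=D=1$, this supplies the constants in the exponential growth found by \citet{verzelen}.
\end{remark}

\section{Fast stagewise approximation}
\subsection{Algorithm}
Computing \eqref{eq:est} requires a search over models. The following approximation takes polynomial time.
\begin{enumerate}
\item Set $T^0=\emptyset$ and $R=\lceil\lambda\rceil$.
\item For $i=1,\dots,R$, do the following. In each locus not used by $T^{i-1}$, find the set $A$ of at most $d$ SNPs with the largest gain $F(T^{i-1})-F(T^{i-1}\cup A)$. Form $T^i$ by adding all those sets whose gain is at least $\lambda$. If $T^i$ would not be admissible, stop at $T^{i-1}$.
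\item Fit each population by least squares on the last model.
\end{enumerate}
The gain weights each population by its current residual variance, which includes the genetic variance not yet found. Thus a discovery made through one cohort can make further discoveries possible in another.

\subsection{Statistical properties}
We now restrict attention to the regime described in the Introduction.
\begin{itemize}
\item \textbf{A3.} (Critical regime) For some constant $C_0$, $n_j\le C_0s\ell$ and $h_j([s])\le C_0$ for all $j$.
\end{itemize}

\begin{theorem}\label{thm:fast}
Under the conditions of Theorem \ref{thm:upper} and \textbf{A3}, with probability tending to one, the stagewise estimator satisfies $r_j\le h_j(\cC_{(1+2\eps)\ell})+\eta$ for all $j\in[J]$.
\end{theorem}

The algorithm is therefore optimal whenever the stable and hidden sets coincide. When they differ, the next result gives evidence that no efficient method does better.

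Take a random placement and a set $K\subseteq[s]$. Disclose $\omega_k$ for $k\notin K$, subtract those effects from $y_j$, and divide by $\sigma_j$. This leaves
\begin{equation}\label{eq:reduced}
\tilde y_j=\sum_{k\in K}\theta_{kj}x_{j,\omega_k}+e_j,\qquad j\in[J],
\end{equation}
where $x_{j,b}$ is the standardized anchor column of locus $b$. Let $\PP$ be the joint law of $\tilde y=(\tilde y_1,\dots,\tilde y_J)$ and the genotypes. Let $\QQ$ be the law under which the $\tilde y_j\sim{\rm N}(0,\{1+h_j(K)\}I_{n_j})$ are instead independent of the genotypes. A statistic has \emph{degree} at most $\Delta$ if it is a sum of functions in $L^2(\QQ)$, each depending only on $\tilde y$ and on at most $\Delta$ loci. This class contains all polynomials of degree at most $\Delta$.

\begin{theorem}\label{thm:hard}
Assume \textbf{C1}, \textbf{A1}, \textbf{A2} and $\log s=o(\ell)$. Fix $\eps\in(0,1)$, and let $K$ be $(1-\eps)\ell$-stable. Uniformly over statistics $f$ of degree at most $c_0\eps s/4$,
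$$|\E_\PP f-\E_\QQ f|\le o(1)\,(\Var_\PP f+\Var_\QQ f)^{1/2}.$$
\end{theorem}

To relate this to prediction, assume \textbf{A3} and take $K=\cC_{(1-2\eps)\ell}$ with $\eps<1/2$. Suppose an estimator achieved $r_j\le h_j(K)-\eta$ with probability tending to one. Evaluate it on $\lceil\sqrt{n_j}\rceil$ additional individuals, whose inclusion leaves $K$ $(1-\eps)\ell$-stable. Its mean squared error for $\tilde y_j$ is at most $1+h_j(K)-\eta+o_P(1)$ under $\PP$, and at least $1+h_j(K)-o_P(1)$ under $\QQ$. It would thus give a consistent test. When $s$ exceeds every power of $\log p$, Theorem \ref{thm:hard} and the low-degree heuristic \citep{hopkins} predict that no such test runs in polynomial time. This last step is a conjecture, and we do not prove hardness for all efficient algorithms.

\section{A two-ancestry example}
Consider an idealized version of the simulation design of \citet{molstad}. The African ancestry (AA) and European ancestry (EA) populations each have $s_0\to\infty$ causal loci of equal strength, and a fraction $q<1$ of them is shared. Write $n_{\rm AA}=2\alpha s_0\ell$, and let $H$ be the signal-to-noise ratio in AA. Define $\alpha'$ and $H'$ in the same way for EA, and suppose that $\alpha'>1+1/H'$. Then no stable set contains a locus that acts in EA.

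By symmetry, each of $\cK_\ell$ and $\cC_\ell$ is either empty or consists of all the AA-specific loci. They are empty when $\alpha$ exceeds, respectively,
$$\alpha_{\rm stat}=\frac{1-q}{\log\{1+(1-q)H\}}\qquad\text{and}\qquad\alpha_{\rm fast}=1-q+\frac1H.$$
Analyzing AA alone corresponds to $q=0$. Table \ref{tab} gives the thresholds for $H=2$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& AA alone & $q=0.6$ & $q=0.8$ & $q=0.9$\\
\midrule
$\alpha_{\rm stat}$ & 0.91 & 0.68 & 0.59 & 0.55\\
$\alpha_{\rm fast}$ & 1.50 & 0.90 & 0.70 & 0.60\\
\bottomrule
\end{tabular}
\caption{AA sample size, in units of $2s_0\ell$, needed to learn the AA-specific effects.}\label{tab}
\end{table}

Take $\alpha=q=0.8$. From the AA data alone, no method has a positive limiting $R^2$. A predictor restricted to the loci that act in EA has $R^2$ at most $8/15$. The stagewise estimator reaches the full heritability, $2/3$. The last increment comes from loci with no effect in EA. They become detectable because the shared loci no longer act as noise in AA.

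\section{Discussion}
\citet{molstad} ask how best to handle admixed individuals, and suggest letting coefficients and variances depend on local ancestry. Suppose that local ancestry in the region takes finitely many values, such as $0$, $1/2$ and $1$, and that the strata satisfy our conditions. Their model is then \eqref{eq:model} with one population per stratum. By Theorems \ref{thm:upper} and \ref{thm:lower}, applying \eqref{eq:est} to the strata is first-order optimal, and smoothing the effects across strata cannot improve on it. We have not treated a continuum of ancestries.

Our results assume Gaussian genotypes and independent loci, and the remainders decrease only as a power of $\log(m/s)$. Similarity of effects and differences in linkage disequilibrium, which vanish from \eqref{eq:formula}, may therefore still matter at the size of one cis-region. We have also not determined the exact error of \texttt{HEAT} itself, or extended Theorem \ref{thm:hard} to polynomial sparsity.

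\appendix
\section*{Supplementary Material}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Lemma \ref{lem:sets}}
By concavity of the logarithm, $I$ is submodular. That is, for $A\subseteq A'$ and $M$ disjoint from $A'$,
\begin{equation}\label{eq:submod}
I(A\cup M)-I(A)\ge I(A'\cup M)-I(A').
\end{equation}
Hence a union of stable sets is stable. Put $\Phi(K)=I(K)-\lambda|K|$. A set $K$ is hidden exactly when $\Phi(K)\le\Phi(A)$ for all $A\subseteq K$. In that case, for any $A$,
$$\Phi(A\cup K)\le\Phi(A)+\Phi(K)-\Phi(A\cap K)\le\Phi(A).$$
Applying this twice shows that a union of two hidden sets is hidden. Every minimizer $A$ of $\Phi$ is hidden, so $A\subseteq\cK_\lambda$ and $\Phi(\cK_\lambda)\le\Phi(A)$. Monotonicity holds because each population adds a nonnegative term, proportional to $n_j$, to the left side of \eqref{eq:hidden}. \qed

\subsection{Least squares estimates}
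Fix $\delta\in(0,1)$ with $(1-\delta)(1+\eps)>1$ and $(1-\delta)(1+2\eps)>1+\eps$. Put
$$\mu=(1+2\eps)\ell,\qquad\Gamma=(D+1)^d,\qquad\xi=s\{\ell\log(D\ell)\}^{1/2}.$$
A locus has at most $\Gamma$ subsets of size at most $d$. By \textbf{A1}, $\xi\to\infty$, $\xi=o(s\ell)$ and $s\log(\Gamma\ell)=o(\xi)$. Constants in $O(\cdot)$ depend only on $J,d,\eps,c_0$ and, where \textbf{A3} is assumed, $C_0$. We will use
\begin{equation}\label{eq:count}
\sum_t\binom mte^{-t\ell}=(1+s/m)^m\le e^s.
\end{equation}

For a set $T$ of SNPs, let $\sigma_j^2\{1+g_j(T)\}$ be the conditional variance of the response given these SNPs in population $j$. Let $r_j(T)$ be the prediction error of least squares on $T$.

\begin{lemma}\label{lem:ls}
Fix $j$ and sets $T\subseteq T^+$ with $|T^+|\le\delta n_j/2$. Put
$$Z=\frac{n_j}2\log\frac{\RSS_j(T)}{\RSS_j(T^+)},\qquad a=\frac{n_j}2\log\frac{1+g_j(T)}{1+g_j(T^+)},\qquad Z'=\frac{n_j}2\log\frac{1+r_j(T)}{1+g_j(T)}.$$
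\begin{enumerate}
\item[(i)] If $a=0$, then $\E e^{(1-\delta)Z}\le(2/\delta)^{|T^+\setminus T|}$. If the added columns are independent of $y_j$ and the columns in $T$, this also holds conditionally on the latter two.
\item[(ii)] $\E e^{(1-\delta)Z'}\le(2/\delta)^{|T|}$.
\item[(iii)] With probability at least $1-e^{-\xi}$, $Z\ge(1-\delta)a-16\xi/\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the SNPs of $T$ first, and discard any SNP that is almost surely a linear combination of earlier ones. Let $U\sim{\rm Beta}(b,t/2)$ with $t$ a positive integer and $b\ge(1-\delta/2)n_j/2$, and put $v=(1-\delta)n_j/2$. Raising the second parameter to $t$ makes $U$ stochastically smaller, so
$$\E U^{-v}\le\prod_{i=0}^{t-1}\frac{b+i}{b-v+i}\le(2/\delta)^t.$$
In (i), $\RSS_j(T^+)/\RSS_j(T)$ has this law with $2b=n_j-|T^+|$ and $t=|T^+\setminus T|$. Independent added columns span a uniformly random subspace after projection, which gives the conditional version. In (ii), $\{1+r_j(T)\}/\{1+g_j(T)\}$ is distributed as $1+\chi^2_t/\chi^2_{n_j-t+1}$, with $t=|T|$ and independent chi-squares. Its reciprocal is again such a beta variable.

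For (iii), we may assume $a>16\xi/\delta^2$, since $Z\ge0$. Put $u=2a/n_j$, $\kappa=e^u-1$ and $c=e^{(1-\delta)u}$. After projecting out the columns in $T$ and rescaling,
$$\RSS_j(T)=\|\sqrt\kappa\,z+z'\|_2^2,\qquad\RSS_j(T^+)\le\|z'\|_2^2,$$
where $z,z'$ are independent standard normal vectors of dimension $\nu\ge n_j/2$. Thus $Z\le(1-\delta)a$ implies $\|\sqrt\kappa z+z'\|_2^2-c\|z'\|_2^2\le0$. Chernoff's bound with parameter $\tau/2$, where $\tau=(1+\kappa-c)/(2c\kappa)$, bounds the probability of this event by
$$\{1+\tau(1+\kappa-c)-\tau^2c\kappa\}^{-\nu/2}=\Big\{1+\frac{\sinh^2(\delta u/2)}{1-e^{-u}}\Big\}^{-\nu/2}.$$
The expression in braces is at least $1+\delta^2u/4$ if $u\le1$, and at least $\cosh^2(\delta u/2)\ge(1+\delta^2/4)^u$ if $u\ge1$. In both cases it is at least $e^{\delta^2u/8}$. The probability is therefore at most $e^{-\delta^2a/16}\le e^{-\xi}$.
\end{proof}

All sets of SNPs used below have size $o(\min_jn_j)$, so Lemma \ref{lem:ls} eventually applies to them. Write a model as $T=T_1\cup T_0$, where $T_1$ lies in the causal loci and $T_0$ in the remaining, \emph{null}, loci. Put $\ell'=\ell+\log\Gamma+Jd\log(2/\delta)$, so that $\ell'\sim\ell$.

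\begin{lemma}\label{lem:unif}
With probability tending to one, for all admissible $T$ and all $j$, both
$$F(T_1)-F(T)\qquad\text{and}\qquad\frac{n_j}2\log\frac{1+r_j(T)}{1+g_j(T)}$$
are at most $(\ell'\|T_0\|+\xi)/(1-\delta)$.
\end{lemma}

\begin{proof}
Let $Z(T)$ be any one of these $J+1$ quantities. Independence of the loci gives $g_j(T)=g_j(T_1)$. By Lemma \ref{lem:ls} and independence of the populations, $\E e^{(1-\delta)Z(T)}\le(2/\delta)^{Jd(s+\|T_0\|)}$. At most $\Gamma^{s+t}\binom mt$ models have $\|T_0\|=t$. Hence \eqref{eq:count} gives
$$\E\sum_Te^{(1-\delta)Z(T)-\ell'\|T_0\|}\le\{e\Gamma(2/\delta)^{Jd}\}^s=e^{o(\xi)}.$$
Apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $K=\cK_\mu$. For a model $T_1$ inside the causal loci, let $V\subseteq[s]$ be the loci it uses, and let $M=[s]\setminus(K\cup V)$. Let $T'$ consist of the causal SNPs in the loci $V\cup M$. This model is eventually admissible by \textbf{A2}. Independence of the loci gives
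$$g_j(T')=g_j(T_1\cup T')=h_j(K\setminus V),\qquad g_j(T_1)\ge h_j(K\setminus V)+h_j(M).$$
Define
$$a_j=\frac{n_j}2\log\frac{1+g_j(T_1)}{1+h_j(K\setminus V)}\ge0,\qquad a=\sum_ja_j.$$
By \eqref{eq:submod}, and because $K$ minimizes $I(\cdot)-\mu|\cdot|$,
\begin{equation}\label{eq:missed}
a\ge I\{(K\setminus V)\cup M\}-I(K\setminus V)\ge I(K\cup M)-I(K)\ge\mu|M|.
\end{equation}
Apply Lemma \ref{lem:ls}(iii) to $T_1\subseteq T_1\cup T'$, and Lemma \ref{lem:ls}(i) with Markov's inequality to $T'\subseteq T_1\cup T'$. There are at most $\Gamma^s=e^{o(\xi)}$ choices of $T_1$. So, with probability tending to one, all of them satisfy
\begin{equation}\label{eq:gain}
F(T_1)-F(T')\ge(1-\delta)a-O(\xi).
\end{equation}

Now write $\hat T=T_1\cup T_0$ and $t=\|T_0\|$. Comparing $\hat T$ with $T'$ in \eqref{eq:est} gives $F(\hat T)+\lambda t\le F(T')+\lambda|M|$. Combining this with Lemma \ref{lem:unif}, \eqref{eq:missed} and \eqref{eq:gain},
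$$\Big(1-\delta-\frac\lambda\mu\Big)a+\Big(\frac\lambda\ell-\frac{\ell'}{(1-\delta)\ell}\Big)t\ell\le O(\xi).$$
Both coefficients have positive limits by the choice of $\delta$. Hence $a=O(\xi)$ and $t\ell=O(\xi)$. Since $g_j(\hat T)=g_j(T_1)$, the second bound of Lemma \ref{lem:unif} yields
$$\frac{n_j}2\log\frac{1+r_j}{1+h_j(K)}\le a_j+O(\xi)=O(\xi).$$
By \eqref{eq:budget} and \textbf{A2}, $h_j(K)=O(1)$ and $\xi/n_j\to0$. Therefore $r_j\le h_j(K)+O(\xi/n_j)$, and $\xi=o(s\ell)$. None of the bounds depends on $B$, the $\sigma_j$ or the $\Sigma_j$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We first consider \eqref{eq:reduced} for an arbitrary $K$. Write $\omega=(\omega_k)_{k\in K}$, and let $\PP_\omega$ be the law of the data given $\omega$. For $W\subseteq K$, let $\Lambda_W(\omega)$ be the density at $\tilde y$ of
$$\bigotimes_{j=1}^J{\rm N}\Big(\sum_{k\in W}\theta_{kj}x_{j,\omega_k},\ \{1+h_j(K\setminus W)\}I_{n_j}\Big),$$
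divided by the density of $\tilde y$ under $\QQ$. Then $\Lambda_K(\omega)=d\PP_\omega/d\QQ$. Integrating $\Lambda_K(\omega)$ over the Gaussian genotypes at the loci $\omega_k$, $k\in K\setminus W$, gives $\Lambda_W(\omega)$.

\begin{lemma}\label{lem:info}
For $0\le\tau\le1$, $\E_{\PP_\omega}\Lambda_W(\omega)^\tau\le\exp[(\tau+\tau^2)\{I(K)-I(K\setminus W)\}]$.
\end{lemma}

\begin{proof}
Consider one individual in population $j$, and put $\rho^2=h_j(W)/\{1+h_j(K)\}$. This individual contributes $-\frac12\log(1-\rho^2)+\frac12(u^2-v^2)$ to $\log\Lambda_W(\omega)$, where $u,v$ are standard normal with correlation $(1-\rho^2)^{1/2}$. As $u-v$ and $u+v$ are independent, $\frac12(u^2-v^2)$ is $\rho$ times a product of two independent standard normals. Its moment generating function is $(1-\tau^2\rho^2)^{-1/2}\le(1-\rho^2)^{-\tau^2/2}$. Multiply over individuals.
\end{proof}

Take $K=\cK_{(1-\eps)\ell}$. Disclosing the other locations can only help the estimator. Let $\omega'$ be drawn from the posterior, independently of $\omega$ given the data, and let $W^*=\{k\in K:\omega_k'=\omega_k\}$. We show that $|W^*|/s\to0$ in probability.

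Let $Z_W=N^{-|K|}\sum\Lambda_K(\omega')$, where the sum is over the $\omega'$ that agree with $\omega$ exactly on $W$. Then $Z=\sum_WZ_W=d\PP/d\QQ$, and $Z_W/Z$ is the probability that $W^*=W$ given $\omega$ and the data. Condition on $\omega$, $\tilde y$ and the genotypes at $\omega$. The other loci keep their Gaussian law, so the conditional mean of $Z_W$ is at most $N^{-|W|}\Lambda_W(\omega)$. Take $\tau=\eps/2$. Jensen's inequality, Lemma \ref{lem:info} and \eqref{eq:hidden} give
$$\E Z_W^\tau\le\exp\big[\tau|W|\{(1+\tau)(1-\eps)\ell-\log N\}\big]\le\exp(-\eps^2\ell|W|/8),$$
since eventually $\log N\ge(1-\eps/4)\ell$. Also $\E Z^{-1}=1$, so $\E Z^{-\tau}\le1$. Fix $\gamma>0$ and put $\bar Z=\sum_{|W|\ge\gamma s}Z_W\le Z$. By the Cauchy--Schwarz inequality and subadditivity of $z\mapsto z^\tau$,
$$\Pr(|W^*|\ge\gamma s)\le\E(\bar Z/Z)^{\tau/2}\le(\E\bar Z^\tau)^{1/2}\le\{2^s\exp(-\eps^2\gamma s\ell/8)\}^{1/2}\to0.$$
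Thus $\E|W^*|^2=o(s^2)$. By \eqref{eq:hidden},
$$\frac{h_j(W^*)}{1+h_j(K)}\le\log\frac{1+h_j(K)}{1+h_j(K\setminus W^*)}\le\frac{2\ell|W^*|}{n_j}.$$
Since $h_j(K)=O(1)$ by \eqref{eq:budget}, we obtain $\{\E h_j(W^*)^2\}^{1/2}=o(s\ell/n_j)$.

Let $b(\omega)$ be the undisclosed part of $\Sigma_j^{1/2}\beta_j/\sigma_j$. Then $\|b(\omega)\|_2^2=h_j(K)$ and $b(\omega)^\top b(\omega')=h_j(W^*)$. Any estimator has $r_j=\|cv-b(\omega)\|_2^2$ for a scalar $c$ and a unit vector $v$ determined by the data. Hence $r_j\ge h_j(K)-\{v^\top b(\omega)\}^2$. Moreover,
$$\E[\{v^\top b(\omega)\}^2\mid\text{data}]\le\big\|\E[b(\omega)b(\omega)^\top\mid\text{data}]\big\|_F=\E[h_j(W^*)^2\mid\text{data}]^{1/2}.$$
So $\E\{h_j(K)-r_j\}_+=o(s\ell/n_j)$, and Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fast}}
\emph{Step 1: few null loci are selected.} Let $t=\lceil\xi/\ell\rceil$, and suppose that $t$ null loci pass the threshold. Stop in the first round where this happens, keep exactly $t$ of them, and record the round and subset chosen for each of these and for each causal locus. By \eqref{eq:count}, there are at most $e^{s+t\ell}(R\Gamma)^{s+t}$ possible records.

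Fix a record, condition on the responses and the causal loci, and expose its null loci in order of entry. By the conditional form of Lemma \ref{lem:ls}(i), all $t$ recorded gains reach $\lambda$ with probability at most $\{(2/\delta)^{Jd}e^{-(1-\delta)\lambda}\}^t$. The union bound is $\exp\{o(\xi)-ct\ell\}$ for some $c>0$, which tends to zero. So, with probability tending to one, the algorithm does not stop early and all iterates lie in
$$\mathcal F=\{T:\|T_0\|\le\xi/\ell\}.$$
By \eqref{eq:count}, $\log|\mathcal F|=O(\xi)$.

\emph{Step 2: gains at causal loci are accurate.} Fix $T\in\mathcal F$, and let $U$ be the causal loci it does not use. For each $k\in U$, fix a set $A_k$ of at most $d$ SNPs in locus $k$. Let $\sigma_j^2w_j(A_k)$ be the variance explained by $A_k$. Then $w_j(A_k)\le h_{kj}$, with equality for the set $S_k$ of causal SNPs in that locus. Define
$$\hat G(A_k)=F(T)-F(T\cup A_k),\qquad G(A_k)=-\sum_j\frac{n_j}2\log(1-\rho_{kj}^2),\qquad\rho_{kj}^2=\frac{w_j(A_k)}{1+g_j(T)}.$$
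Put $\zeta=\{\xi/(s\ell)\}^{1/2}\to0$. We claim that, with probability tending to one, for all $T$ and $(A_k)$,
\begin{equation}\label{eq:accurate}
\sum_{k\in U}|\hat G(A_k)-G(A_k)|=O(\zeta s\ell).
\end{equation}
Fix $j$. Whiten the SNPs in each $A_k$, dropping redundant ones, and append the standardized population residual of the response given $T$. The resulting Gaussian vector has dimension at most $ds+1$ and is independent of the SNPs in $T$. Its covariance is $\left(\begin{smallmatrix}I&c\\c^\top&1\end{smallmatrix}\right)$, where the blocks of $c$ satisfy $\|c_k\|_2^2=\rho_{kj}^2$, and $\|c\|_2\le1$. Projecting out $T$ leaves $\nu\ge n_j/2$ independent copies of this vector.

The singular values of a $\nu\times w$ standard Gaussian matrix, $w\le\nu$, lie within $\sqrt w+u$ of $\sqrt\nu$ with probability at least $1-2e^{-u^2/2}$ \citep{davidson}. Take $u^2$ to be a large multiple of $\xi$, and a union bound over the $e^{O(\xi)}$ choices of $T$ and $(A_k)$. Every sample covariance is then within $O(\zeta)$ of its mean in operator norm. Therefore $\|\hat c-c\|_2=O(\zeta)$, and
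$$\hat\rho_{kj}^2:=1-\RSS_j(T\cup A_k)/\RSS_j(T)=\{1+O(\zeta)\}\|\hat c_k\|_2^2.$$
By the Cauchy--Schwarz inequality, $\sum_k|\hat\rho_{kj}^2-\rho_{kj}^2|=O(\zeta)$. This gives \eqref{eq:accurate}, because $\rho_{kj}^2\le C_0/(1+C_0)$ and $n_j\le C_0s\ell$.

\emph{Step 3: selected loci are almost fully explained.} Let $P_i$ be the causal loci added in round $i$, with selected subsets $A_k$. Since $\hat G(A_k)\ge\hat G(S_k)$, \eqref{eq:accurate} gives
$$\sum_{k\in P_i}\sum_j\frac{n_j\{h_{kj}-w_j(A_k)\}}{2(1+C_0)}\le\sum_{k\in P_i}\{G(S_k)-G(A_k)\}=O(\zeta s\ell).$$
By \textbf{A2}, each round leaves $O(\zeta)$ of unexplained variance in the loci it selects. Let $R_0=\lceil\zeta^{-1/2}\rceil$. Then $R_0\to\infty$, $R_0\zeta\to0$, and eventually $R_0\le R$. For $i\le R_0$, the model $T=T^{i-1}$ therefore satisfies $g_j(T)=h_j(U)+o(1)$.

\emph{Step 4: the remaining loci are nearly stable.} The $P_i$ are disjoint, so some $i\le R_0$ has $\sum_jh_j(P_i)\le JC_0/R_0=o(1)$. Take $T=T^{i-1}$, and let
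$$E=\{k\in U\setminus P_i:G(S_k)>(1+3\eps/2)\ell\},\qquad K=U\setminus(P_i\cup E).$$
For $k\in E$ we have $\hat G(S_k)<\lambda$, so $G(S_k)-\hat G(S_k)$ is at least a constant multiple of $G(S_k)$. By \eqref{eq:accurate}, $\sum_{k\in E}G(S_k)=O(\zeta s\ell)$. As $G(S_k)\ge n_jh_{kj}/\{2(1+C_0)\}$, this gives $h_j(E)=o(1)$. Hence $g_j(T)=h_j(K)+o(1)$. Uniformly in $k\in K$, it follows that eventually
$$I(K)-I(K\setminus\{k\})=-\sum_j\frac{n_j}2\log\Big\{1-\frac{h_{kj}}{1+h_j(K)}\Big\}\le\{1+o(1)\}G(S_k)\le\mu.$$
So $K$ is $\mu$-stable, and $g_j(T^R)\le g_j(T)\le h_j(\cC_\mu)+o(1)$. Finally, $T^R\in\mathcal F$, so Lemma \ref{lem:unif} gives $r_j\le g_j(T^R)+o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
Let $\Delta=c_0\eps s/4$. For $W\subseteq K$ with $|W|\le\Delta$, put $u_j=h_j(W)/\{1+h_j(K)\}$. Summing the stability inequalities over $k\in W$, and using $u\le-\log(1-u)$, gives $\sum_jn_ju_j/2\le(1-\eps)\ell|W|$. By \textbf{A2}, $u_j\le\eps/2$. Therefore
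$$I(K)-I(K\setminus W)=-\sum_j\frac{n_j}2\log(1-u_j)\le\frac{1-\eps}{1-\eps/2}\,\ell|W|\le(1-\eps/2)\ell|W|.$$
Put $\lambda'=(1-\eps/4)\ell$. Let $\mathcal E(\omega)$ be the event that $\Lambda_W(\omega)\le e^{\lambda'|W|}$ whenever $1\le|W|\le\Delta$. Lemma \ref{lem:info} with $\tau=\eps/8$, a union bound and $\log s=o(\ell)$ give
$$\pi:=\PP_\omega\{\mathcal E(\omega)^c\}\le(1+e^{-\eps^2\ell/64})^s-1\to0.$$

Let $\tilde\Lambda(\omega)=\Lambda_K(\omega)1_{\mathcal E(\omega)}$ and $\tilde Z=N^{-|K|}\sum_\omega\tilde\Lambda(\omega)$. These lie in $L^2(\QQ)$ by Lemma \ref{lem:info} with $\tau=1$. Under $\QQ$ the loci are independent given $\tilde y$, so we may use the orthogonal Hoeffding decomposition over loci, conditionally on $\tilde y$. Put
$$\psi_W=\E_\QQ\{\tilde\Lambda(\omega)\mid\tilde y\text{ and the loci }\omega_k,\ k\in W\},\qquad\phi_W=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}\psi_{W'}.$$
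The standardized anchors are identically distributed, so these depend on $\omega$ only through $\omega_W=(\omega_k)_{k\in W}$. The component of $\tilde Z$ on the set of loci $\omega_W$ is $N^{-|W|}\phi_W$, and all its nonzero components have this form.

For $|W|\le\Delta$, we have $0\le\psi_W\le\Lambda_W(\omega)1\{\Lambda_W(\omega)\le e^{\lambda'|W|}\}$. As $\E_\QQ\Lambda_W(\omega)=1$, it follows that $\E_\QQ\psi_W^2\le e^{\lambda'|W|}$, and so $\E_\QQ\phi_W^2\le(4e^{\lambda'})^{|W|}$. Also $\phi_\emptyset\in[0,1]$ has mean $1-\pi$. There are $N^{|W|}$ choices of $\omega_W$. Hence the projection of $\tilde Z-1$ onto statistics of degree at most $\Delta$ has squared norm at most
$$\pi+(1+4e^{\lambda'}/N)^s-1\to0.$$

Center $f$ so that $\E_\QQ f=0$. Under the joint law of $\omega$ and the data,
$$|\E\{f1_{\mathcal E(\omega)}\}|=|\E_\QQ\{f(\tilde Z-1)\}|\le o(1)(\Var_\QQ f)^{1/2}.$$
On the other hand, $|\E\{f1_{\mathcal E(\omega)}\}-(1-\pi)\E_\PP f|\le(\pi\Var_\PP f)^{1/2}$. Combining the two bounds proves the theorem. \qed

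\end{document}
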